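# The Legendre-Tau Lower Bound on Lyapunov-Krasovskii Functionals: Convergence for All Semidefinite Weights, Rates, and a Finite-Order Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article considers exponentially stable linear systems with one discrete delay and Lyapunov-Krasovskii functionals with a prescribed quadratic derivative. The Legendre tau method is known to give the tight quadratic lower bound on such a functional in the limit, provided certain minimizers stay bounded. We prove convergence for all positive semidefinite weights, without this hypothesis. If the total weight is positive definite, we characterize when the hypothesis holds and show that a matrix pencil selects one of four regimes. The error in the resolution $N$ decays at least factorially, at least geometrically with an explicit ratio, exactly like $1/\ln N$, or exactly like $1/N^2$. For complete-type functionals and a nonzero delayed term, the geometric rate is exact for every scalar equation, and for suitable weights it is exact for every system. In these cases the computed coefficient is too large for all large $N$. If the weight on the delayed state is positive definite, one discrete Lyapunov equation corrects it to a bound that is valid whenever the approximating ODE is asymptotically stable.

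**Index Terms:** delay systems, Lyapunov-Krasovskii functional, Legendre tau method, convergence rates, guaranteed bounds.

## I. Introduction

An estimate of the domain of attraction of a delayed feedback loop commonly starts from the linearization
$$\dot x(t)=A_0x(t)+A_1x(t-h),\qquad A_0,A_1\in\mathbb R^{n\times n},\ h>0, \tag{1}$$
and from the quadratic Lyapunov-Krasovskii (LK) functional $V$ whose derivative along (1) is
$$-x^\top(t)Q_0x(t)-x^\top(t-h)Q_1x(t-h)-\int_{-h}^0x^\top(t+\theta)Q_2x(t+\theta)\,d\theta. \tag{2}$$
The size of the estimate depends on a coefficient $k_1$ such that
$$k_1|\phi(0)|^2\le V(\phi)\qquad\forall\phi\in C([-h,0],\mathbb R^n). \tag{3}$$
Let $k_1^{\rm opt}$ be the largest one. **Throughout, (1) is exponentially stable and $Q_0,Q_1,Q_2\succeq0$.** The functional is of complete type if all three weights are positive definite [2].

### A. Motivation: Limit versus Finite Resolution

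Scholl, Hagenmeyer, and Gröll [1] replace (1) by the Legendre tau ODE of resolution $N$ and solve a Lyapunov equation. Their coefficient $k_1^{[N]}$ is the smallest eigenvalue of a Schur complement of the solution. Working with $Q_0,Q_1\succ0$, they prove in [1, Thm. 6.3] that $k_1^{[N]}\to k_1^{\rm opt}$, provided the minimizers belonging to $k_1^{[N]}$ stay bounded in $L_2$. They confirm this hypothesis numerically in examples with a nonzero limit.

Three questions remain. When does the hypothesis hold, and is it needed? How fast is the convergence? And since every computation stops at a finite $N$, which number may actually be used in (3)?

### B. Objectives and Related Results

We answer the first two questions in Thms. 3.1 and 3.2, and the third, for $Q_1\succ0$, in Thm. 3.3. For $Q_1\succ0$, the boundedness itself is a simple consequence of coercivity. The substance lies in the rates, in the singular cases where the minimizers are unbounded, and in the finite-order guarantee.

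Explicit coefficients for (3), which in general are not tight, are given in [2, Lem. 2.10] and [3, Prop. 1]. The argument of [2] is carried over to functionals of robust type in [10]. The proof in [1] rests on the operator convergence results of [4], [5] and gives no rate.

The Legendre tau method realizes the diagonal Padé approximation of the delay [6], [7]. For $H_2$-norms, super-geometric convergence is observed in [6], and convergence is proved in [8]. Super-geometric bounds for Legendre truncations of the exactly known functional, on a compact set of smooth arguments, are derived in [9]. These works do not treat the minimization over all initial functions in (3). We show that, because of this minimization, super-geometric convergence can fail even for scalar complete-type functionals.

Several tools are borrowed. The expansion in Sec. V is of Hambo type [11]. For $N=1$, its link to time stepping is the link between the Cayley transform and the midpoint rule [12]. For the polynomial time stepping itself, see [13]. The decay estimates follow the theory of minimal solutions of three-term recurrences [14], and Thm. 3.3 is a complementary-energy bound in the tradition of [15].

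*Structure.* Sec. II recalls the method, Sec. III states the results, and Sec. IV gives an example. Sec. V interprets the ODE as a time-stepping scheme, Sec. VI proves convergence, and Sec. VII concludes.

*Notation.* The Euclidean norm is $|\cdot|$. Other Hilbert and operator norms are $\|\cdot\|$, the $L_2$ inner product is $(\cdot,\cdot)$, and $\|f\|_M^2=(f,Mf)$. A generalized inverse is $M^-$. Constants $C$ do not depend on $N$ or $k$.

Polynomials of degree at most $N$ in $\tau\in[0,h]$ form $\mathbb P_N$, and $\Pi$ is the orthogonal projection onto $\mathbb P_{N-1}$. The orthonormal Legendre polynomials on $[0,h]$ are $\ell_k$, and $f[k]=\int_0^hf\ell_k\,d\tau$. With $\vartheta=2\tau/h-1$, for $k\ge1$,
$$f[k]=\alpha_kf'[k-1]-\alpha_{k+1}f'[k+1],\qquad(\vartheta f)[k]=\beta_kf[k-1]+\beta_{k+1}f[k+1], \tag{4}$$
where $\alpha_k=h/(2\sqrt{4k^2-1})$ and $\beta_k=k/\sqrt{4k^2-1}$.

## II. The Numerical Approach

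### A. The Functional

Put
$$W=Q_0+Q_1+hQ_2,\qquad R(\tau)=Q_1+\tau Q_2,$$
and describe $\phi$ by $u(\tau)=\phi(\tau-h)$ and $r=\phi(0)$. Integration of (2) gives
$$V(\phi)=J(u,r):=\int_0^\infty x^\top Wx\,dt+\|u\|_R^2, \tag{5}$$
where $x$ solves (1) with these initial data. The form $J$ is continuous on $L_2\times\mathbb R^n$.

### B. The Approximation Scheme

The Legendre tau ODE evolves a polynomial $\xi(t,\cdot)\in\mathbb P_N$, $N\ge1$, by
$$\partial_t\Pi\xi=\partial_\tau\xi,\qquad\xi(t,h)=x(t),\qquad\dot x=A_0x+A_1\xi(t,0). \tag{6}$$
We use the coordinates $\chi=(U[0],\dots,U[N-1],r)$, where $U=\Pi\xi$ and $r=\xi(h)$. The system matrix is $A_\chi$.

Let $P_\chi$ solve the Lyapunov equation with the right-hand side of [1, Sec. VI-B]. By the splitting in [1, Lem. 6.1 and Appendix], if $A_\chi$ is Hurwitz, then
$$\chi^\top P_\chi\chi=J_N(U,r):=\int_0^\infty x^\top Wx\,dt+\|U\|_R^2, \tag{7}$$
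where $x$ now solves (6) with initial state $\chi$. Define symmetric matrices by
$$r^\top S_Nr=\min_{U\in\mathbb P_{N-1}}J_N(U,r),\qquad r^\top Sr=\inf_{u\in L_2}J(u,r). \tag{8}$$
Then $S_N$ is the Schur complement used in [1], and $k_1^{[N]}=\lambda_{\min}(S_N)$. By density, $k_1^{\rm opt}=\lambda_{\min}(S)$.

## III. The Quadratic Lower Bound

### A. Convergence and Rates

Let $\mathcal N=\ker Q_1\cap\ker Q_2$ and, with $\inf\emptyset=\infty$,
$$d=\inf\{s\ge0:\ \ker(Q_1-sQ_2)\not\subseteq\ker A_1\}. \tag{9}$$
Thus $-d$ is the nearest point at which $R(\tau)$ becomes singular in a direction that acts on the system. If $Q_1\succ0$ and $Q_2=0$, then $d=\infty$. For complete-type functionals with $A_1\ne0$, we have $0<d<\infty$.

**Theorem 3.1.** For all $Q_0,Q_1,Q_2\succeq0$, we have $k_1^{[N]}\to k_1^{\rm opt}$.

Assume in addition $W\succ0$. Then $S_N\to S$, and the following are equivalent:

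- $d>0$;
- $k_1^{\rm opt}>0$;
- the minimizers $(U,r)$, $|r|=1$, belonging to $k_1^{[N]}$ can be chosen bounded in $L_2\times\mathbb R^n$.

Moreover, exactly one of the following cases applies.

(a) If $d=\infty$, then for every $L>\|A_0\|+\|A_1\|+(\|W\|\,\|A_1Q_1^-A_1^\top\|)^{1/2}$,
$$|k_1^{[N]}-k_1^{\rm opt}|=O\big((hL/4)^{2N}/(N!)^2\big).$$

(b) If $0<d<\infty$, there is $c\ge0$ such that
$$k_1^{[N]}-k_1^{\rm opt}=(c+o(1))\,\varrho^{2N},\qquad\varrho=\frac{\sqrt{d+h}-\sqrt d}{\sqrt{d+h}+\sqrt d}.$$

(c) If $d=0$ and $A_1\mathcal N=\{0\}$, then
$$k_1^{[N]}\sim\frac{\mu}{2\ln N},\qquad\mu=\min\{v^\top Q_2v:\ Q_1v=0,\ |A_1v|=1\}>0.$$

(d) If $A_1\mathcal N\ne\{0\}$, which implies $d=0$, then
$$k_1^{[N]}\sim\frac{h\,\omega}{2N^2},\qquad\omega=\min\{r^\top Wr:\ r\in A_1\mathcal N,\ |r|=1\}>0.$$

For $Q_0\succ0$, $Q_1=Q_2=0$, and $A_1\ne0$, case (d) quantifies the decay observed in [1, Sec. IV]. The statement $S_N\to S$ is informative even if $k_1^{\rm opt}=0$, since $\phi^\top(0)S\phi(0)\le V(\phi)$ is the best matrix-valued lower bound.

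**Theorem 3.2 (Exactness of the geometric rate).** Let $A_1\ne0$. The constant $c$ in case (b) is positive in each of the following situations:

(i) $n=1$ and $Q_1,Q_2>0$.

(ii) $n$ is arbitrary, $Q_2\succ0$, and $Q_1=dQ_2$ with $0<d<d_0$, where $d_0>0$ depends on $A_0,A_1,h,Q_0,Q_2$.

We do not claim $c>0$ for all data. Whenever it holds, $k_1^{[N]}$ violates (3) for all large $N$.

### B. A Valid Bound at Finite Resolution

Let
$$q_N(z)=\sum_{j=0}^N\frac{(2N-j)!}{j!\,(N-j)!}z^j,\qquad\Theta_N(s)=\frac{q_N(-hs)}{q_N(hs)}, \tag{10}$$
so that $\Theta_N$ is the diagonal Padé approximant of $\Theta_\infty(s)=e^{-sh}$. Denote the last block row of $P_\chi$ by $P_r$, and set
$$\Phi=\Theta_N(-A_\chi),\qquad M=\sqrt{\tfrac h{2N+1}}\,(hA_\chi)^Nq_N(-hA_\chi)^{-1},\qquad F=(A_0^\top P_r+A_1^\top P_r\Phi)M.$$
Let $\Sigma$ solve the discrete Lyapunov equation $\Sigma-\Phi^\top\Sigma\Phi=F^\top W^{-1}F$. For given $r$, let $\chi=(U,r)$ be the minimizer in (8), which is linear in $r$. Define $E_N\succeq0$ by
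$$r^\top E_Nr=\chi^\top\Sigma\chi+g^\top Q_1^{-1}g,\qquad g=\tfrac h2\beta_NQ_2U[N-1]+A_1^\top P_rM\chi. \tag{11}$$

**Theorem 3.3.** Let $Q_1\succ0$. For every $N$ for which $A_\chi$ is Hurwitz, $S_N-E_N\preceq S$. Hence (3) holds with
$$\underline k_1^{[N]}=\lambda_{\min}(S_N-E_N).$$
Moreover, $k_1^{\rm opt}-\underline k_1^{[N]}$ is $O((hL/4)^{2N}/(N!)^2)$ in case (a) and $O(\varrho^{2N})$ in case (b).

## IV. Example and Comparison

The following closed form is proved in the Appendix.

**Proposition 4.1.** Let $n=1$, $A_0=a$, $A_1=b\ne0$, $Q_0,Q_1>0$, and $Q_2=0$. Put $\nu=\sqrt{a^2+b^2Q_0/Q_1}$ and $t_N=\frac{1-\Theta_N(\nu)}{1+\Theta_N(\nu)}$. If $A_\chi$ is Hurwitz, then
$$k_1^{[N]}=\frac W2\left(\frac1{\nu t_N-a-b}+\frac1{\nu/t_N-a+b}\right). \tag{12}$$
The same formula with $t_\infty=\tanh(\nu h/2)$ gives $k_1^{\rm opt}$.

**Example 4.1.** Consider $\dot x(t)=-x(t-h)$ with $h<\pi/2$, $Q_0=Q_1=1$, and $Q_2=0$. Then
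$$k_1^{\rm opt}=\cosh h,\qquad k_1^{[N]}=\tfrac12\big(\Theta_N(1)+\Theta_N(1)^{-1}\big).$$
The classical Padé remainder [17] is
$$e^z-\frac{q_N(z)}{q_N(-z)}\sim(-1)^N\frac{(N!)^2z^{2N+1}e^z}{(2N)!\,(2N+1)!}\qquad(N\to\infty).$$
Together with Stirling's formula, it gives
$$k_1^{[N]}-k_1^{\rm opt}\sim(-1)^{N+1}\,\frac{\pi h\sinh h}2\,\frac{(h/4)^{2N}}{(N!)^2}.$$
So the order in case (a) is attained, up to the value of $L$.

For $h=1$, we have $k_1^{\rm opt}\approx1.543$, and the formulae of [2], [3] both give $1$. The value $k_1^{[1]}=5/3$ is not admissible in (3). The correction (11) is $E_1=19/48$, so already $N=1$ certifies $\underline k_1^{[1]}=61/48\approx1.271$.

If $Q_2=0$ is changed to $Q_2=1$, Thm. 3.2 shows that the error is instead of exact order $(3-2\sqrt2)^{2N}$.

## V. Interpretation in Terms of Time Stepping

We treat (1) as the case $N=\infty$. In that case $\Pi$ is the identity, $\mathbb P_{N-1}$ stands for $L_2$, and $\mathbb P_N$ stands for $H^1$.

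### A. Lifting of Signals

The equation $\partial_t\Pi\xi=\partial_\tau\xi$ defines a *transport system* with state $\Pi\xi$, input $v(t)=\xi(t,h)$, and output $\xi(t,0)$. Write its output as $OU+\Theta v$, where $U$ is the initial state. For $N=\infty$, $O$ is extension by zero and $\Theta$ is the delay by $h$. For finite $N$, the transfer function of $\Theta$ is $\Theta_N$ [6, Thm. 4.2].

Let $\mathcal H$ be the space of square-summable sequences in $\mathbb R^n$, indexed by $j\ge0$. Its inner product is $\langle\cdot,\cdot\rangle$, its right shift is $\sigma$, and $e_0r=(r,0,0,\dots)$.

**Lemma 5.1 (Lifting).** Every $f\in L_2(0,\infty)$ has a unique expansion $f=\sum_{j\ge0}\Theta^jOf_j$ with $f_j\in\mathbb P_{N-1}$, and $f\mapsto(f_j)_j$ is unitary.

If $f\in H^1(0,\infty)$, there is a unique $\mathcal H$-valued $Z\in\mathbb P_N$, called the *lift* of $f$, such that $\Pi Z$ and $Z'$ are the coefficient sequences of $f$ and $\dot f$. It satisfies $Z_0(0)=f(0)$ and $Z_{j+1}(0)=Z_j(h)$.

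*Proof.* For $N=\infty$, cut $f$ into pieces of length $h$. Let $N$ be finite and argue componentwise. Since $\partial_\tau\xi\in\mathbb P_{N-1}$,
$$\tfrac d{dt}\|\Pi\xi\|^2=2(\xi,\partial_\tau\xi)=v(t)^2-\xi(t,0)^2.$$

The free system is asymptotically stable. Indeed, let $\xi'=s\Pi\xi$ with $\xi(h)=0$ and $\operatorname{Re}s\ge0$. The energy identity forces $\xi(0)=0$. The moments $m_k=\int_0^h\tau^k\xi$ then satisfy $sm_0=0$ and $sm_k=-km_{k-1}$ for $1\le k<N$. If $s\ne0$, this gives $\Pi\xi=0$. If $s=0$, then $\xi$ is constant and hence zero.

Consequently, $(U,v)\mapsto OU+\Theta v$ is an isometry. The function $\Theta_N$ is a Blaschke product of degree at most $N$, and this degree is the codimension of the range of $\Theta$. The range of $O$ has dimension $N$. So the degree is $N$ and the isometry is onto. Also $\bigcap_j\Theta^jL_2=\{0\}$, since $\Theta_N$ has a zero in the open right half-plane. Iteration gives the expansion.

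Now let $f\in H^1$ and write $f=Of_0+\Theta v$. Then $v=\Theta^*f\in H^1$, because the anticausal convolution $\Theta^*$ commutes with differentiation. Run the transport system with state $f_0$ and input $v$, and put $Z_0=\xi(0,\cdot)$. Then
$$\Pi Z_0=f_0,\qquad Z_0(0)=f(0),\qquad Z_0(h)=v(0).$$
The derivative $\partial_t\xi$ solves the same system with initial state $Z_0'$ and input $\dot v$. Hence $\dot f=OZ_0'+\Theta\dot v$. Repeat the construction with $v$ in place of $f$. Square summability and uniqueness follow from (4), which gives $Z[N]=\alpha_NZ'[N-1]$. ∎

### B. State and Costate

Both (1) and (6) now read
$$\dot x=A_0x+A_1(\Theta x+OU),\qquad x(0)=r. \tag{13}$$
Put $\Delta_N(s)=sI-A_0-A_1\Theta_N(s)$. There is $N_0$ such that
$$\|\Delta_N(s)^{-1}\|\le C/(1+|s|)\qquad(\operatorname{Re}s\ge0,\ N_0\le N\le\infty). \tag{14}$$
For large $|s|$, this follows from $|\Theta_N|\le1$. On the remaining compact set, $\Theta_N\to\Theta_\infty$ uniformly [17] and $\Delta_\infty$ is invertible.

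An eigenvalue of $A_\chi$ in the closed right half-plane would be a zero of $\det\Delta_N$. So $A_\chi$ is Hurwitz for $N\ge N_0$. All uniform estimates below refer to $N\ge N_0$. The identities hold whenever $A_\chi$ is Hurwitz.

Let $G$ be the causal convolution with transfer function $\Delta_N^{-1}$, and let $K$ be its kernel. By (14), $G$ and $G^*$ are uniformly bounded from $L_2$ to $H^1$, and $K$ is uniformly bounded in $L_2$. We have $x=Kr+GA_1OU$. The *costate* $y=G^*Wx$ satisfies
$$-\dot y=A_0^\top y+A_1^\top\Theta^*y+Wx.$$
With $\mathbf A=A_0+A_1\sigma$, the lifts $X$ of $x$ and $Y$ of $y$ obey
$$\begin{aligned}X'&=\mathbf A\Pi X+e_0A_1U,&X(0)&=e_0r+\sigma X(h),\\-Y'&=\mathbf A^*\Pi Y+W\Pi X,&Y(h)&=\sigma^*Y(0).\end{aligned} \tag{15}$$
Moreover,
$$J_N(U,r)=\|\Pi X\|_W^2+\|U\|_R^2,\qquad\|X\|_{H^1}+\|Y\|_{H^1}\le C(|r|+\|U\|). \tag{16}$$
The first line of (15) is the method of steps with one $N$-stage Gauss collocation step per delay interval. Thus the Legendre tau functional equals the cost of a time-stepping scheme.

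From $x=Kr+GA_1OU$, the derivative of $\frac12J_N$ in the direction $(\delta U,\delta r)$ is
$$\delta r^\top y(0)+(\delta U,RU+A_1^\top Y_0).$$
Hence a minimizer in (8) satisfies
$$\Pi(RU+A_1^\top Y_0)=0,\qquad r^\top S_Nr=r^\top Y_0(0). \tag{17}$$
For every $\tilde X$ with $\tilde X(0)=e_0r+\sigma\tilde X(h)$, the boundary conditions then give
$$\big[\langle Y,\tilde X\rangle\big]_0^h=-r^\top S_Nr. \tag{18}$$

### C. Validity of the Corrected Bound

*Proof of the inequality in Thm. 3.3.* We first identify the terms in (11). The derivative formula and time invariance give $y(t)=P_re^{A_\chi t}\chi$. The lift $\Xi$ of $e^{A_\chi t}\chi$ satisfies $\Xi'=A_\chi\Pi\Xi$, and therefore
$$\Xi_j=\sum_{k=0}^NA_\chi^{-k}\ell_N^{(k)}\,\Xi_j[N].$$
Insert
$$\ell_N^{(k)}(h)=(-1)^{N-k}\ell_N^{(k)}(0)=\sqrt{\tfrac{2N+1}h}\,\frac{(N+k)!}{k!\,(N-k)!\,h^k}.$$
This yields $\Xi_j(0)=\Phi^j\chi$ and $\Xi_j[N]=M\Phi^j\chi$. The matrix $\Phi$ has spectral radius below one, since $|\Theta_N|<1$ in the open right half-plane. Hence $Y_j[N]=P_rM\Phi^j\chi$, and (17) gives
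$$\chi^\top\Sigma\chi=\langle\mathbf A^*Y[N],W^{-1}\mathbf A^*Y[N]\rangle,\qquad RU+A_1^\top Y_0=g\,\ell_N. \tag{19}$$

Let $u\in L_2$ be arbitrary, and let $\tilde X$ be the solution of (1) with data $(u,r)$, cut into steps. By (15), (18), and (19),
$$r^\top S_Nr=\big(W\Pi X-\ell_N\mathbf A^*Y[N],\,\tilde X\big)+(RU-\ell_Ng,\,u).$$
Apply Young's inequality with the weights $W$ and $R$. The cross terms vanish because $\ell_N\perp\mathbb P_{N-1}$. Using $R^{-1}\preceq Q_1^{-1}$, we obtain
$$2r^\top S_Nr\le J(u,r)+\|\Pi X\|_W^2+\|U\|_R^2+r^\top E_Nr.$$
Thus $r^\top(S_N-E_N)r\le J(u,r)$. ∎

## VI. Convergence

Choose a basis $v_1,\dots,v_n$ with $v_i^\top Q_1v_j=q_{1i}\delta_{ij}$ and $v_i^\top Q_2v_j=q_{2i}\delta_{ij}$. It exists because both matrices are positive semidefinite. Then
$$d=\min\{q_{1i}/q_{2i}:\ A_1v_i\ne0\},$$
with the conventions $0/0=0$, $q/0=\infty$ for $q>0$, and $\min\emptyset=\infty$.

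### A. Convergence of the Schur Complement

Let $X$ belong to the data $(U,r)$ at finite $N$. Suppose $\tilde X\in H^1$ and $\tilde u\in L_2$ satisfy
$$\tilde X'=\mathbf A\Pi X+e_0A_1\tilde u,\qquad\tilde X(0)=e_0r+\sigma\tilde X(h),\qquad\|\tilde u\|_R=\|U\|_R.$$
The concatenation of the $\tilde X_j$ solves (1) with data $(\tilde u,r)$ and forcing $\mathbf A(\Pi X-\tilde X)$. So (14) for $N=\infty$ gives
$$\big|J(\tilde u,r)^{1/2}-J_N(U,r)^{1/2}\big|\le C\|\tilde X-\Pi X\|. \tag{20}$$
Taking $\tilde X=X$ and using (4) and (16), we get
$$\big|J(U,r)^{1/2}-J_N(U,r)^{1/2}\big|\le C(|r|+\|U\|)/N. \tag{21}$$

**Lemma 6.1.** If $W\succ0$, then $S_N\to S$.

*Proof.* By (21) and the density of polynomials, $\limsup r^\top S_Nr\le r^\top Sr$.

For the converse, let $J_N(U,r)=\epsilon^2$, so that $\|\Pi X\|\le C\epsilon$. We have $|Q_1^{1/2}U[N-1]|\le\epsilon$ and, by (4),
$$\tfrac h2\beta_N|Q_2^{1/2}U[N-1]|\le\|\tau Q_2^{1/2}U\|\le\sqrt h\,\epsilon.$$
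Thus $|U[N-1]-v|\le C\epsilon$ for some $v\in\mathcal N$. By (4) and (15),
$$\|X[N]-\alpha_Ne_0A_1v\|\le C\epsilon/N.$$
For $\psi\in H_0^1(0,h)$, apply (20) to
$$\tilde X=X-\alpha_Ne_0A_1v\,\psi,\qquad\tilde u=U-\alpha_Nv\,\psi'.$$
Letting $\psi\to\ell_N$ in $L_2$ gives $(r^\top Sr)^{1/2}\le(1+C/N)\epsilon$. Hence $S\preceq(1+C/N)^2S_N$. ∎

### B. The Case $d>0$

This subsection does not use $W\succ0$.

Components of $U$ along those $v_i$ with $A_1v_i=0$ do not influence $x$, and they add a separate nonnegative cost. We set them to zero. Scale the remaining $v_i$ so that $q_{1i}+\frac h2q_{2i}=1$, and collect them in a matrix $T$. With $U=Tw$ and $B=A_1T$,
$$T^\top RT=I+\vartheta D,\qquad D=\operatorname{diag}(\eta_i),\qquad0\le\eta_i\le\eta:=\|D\|=\frac h{h+2d}<1.$$
So (8) has a unique minimizer $w$, also for $N=\infty$. For $|r|=1$, it satisfies
$$(1-\eta)\|w\|^2\le J_N(0,r)\le C,\qquad\Pi\big((I+\vartheta D)w+B^\top Y_0\big)=0. \tag{22}$$
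From now on $|r|=1$, and the optimal quantities for (1) carry the superscript $\infty$.

**Lemma 6.2 (Error identity).**
$$r^\top(S_N-S)r=\langle(Y^\infty)'[N],X[N]\rangle-\langle(X^\infty)'[N],Y[N]\rangle-\beta_Nw^\infty[N]^\top Dw[N-1]. \tag{23}$$

*Proof.* By (18), the left side is the integral of $(\langle Y^\infty,X\rangle-\langle Y,X^\infty\rangle)'$. From (15) and (17),
$$\begin{aligned}((Y^\infty)',\Pi X)+(Y^\infty,X')&=-(WX^\infty,\Pi X)-(U^\infty,RU),\\(Y',X^\infty)+(\Pi Y,(X^\infty)')&=-(WX^\infty,\Pi X)-(U^\infty,\Pi RU).\end{aligned}$$
By (4), the difference of these lines is the last term of (23). The parts $X-\Pi X=X[N]\ell_N$ and $Y-\Pi Y=Y[N]\ell_N$ give the other two terms. ∎

For $0\le a<1/2$, put $\gamma(a)=2a/(1+\sqrt{1-4a^2})$. Then $\gamma=a(1+\gamma^2)$, and in case (b) we have $\varrho=\gamma(\eta/2)$.

**Lemma 6.3.** Let $m_k\ge0$ be bounded, with $m_k\le a_k(m_{k-1}+m_{k+1})$ for $k\ge k_0$. If $a_k\in[0,1/2)$ is nonincreasing, then $m_k\le\gamma(a_k)m_{k-1}$ for $k\ge k_0$.

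*Proof.* Fix $k$ and put $z_j=m_j-\gamma(a_k)^{j-k+1}m_{k-1}$ for $j\ge k-1$. Then $z_{k-1}=0$, and $z_j\le a_k(z_{j-1}+z_{j+1})$ for $j\ge k$. So $0\le\sup z_j\le2a_k\sup z_j$, which forces $\sup z_j=0$. ∎

**Lemma 6.4 (Decay).** Uniformly in $N_0\le N\le\infty$ and $k\ge1$,
$$\begin{aligned}\|X[k]\|+\|Y[k]\|&\le C(hL/4)^k/k!&&\text{if }d=\infty,\\|w[k]|+k\|X[k]\|+k^2\|Y[k]\|&\le C\varrho^k&&\text{if }d<\infty.\end{aligned}$$

*Proof.* Let $d=\infty$. Then $D=0$, $w=-B^\top\Pi Y_0$, and $BB^\top=A_1Q_1^-A_1^\top$. By (15), $Z=(X,Y)$ satisfies $Z'=\mathbf H\Pi Z$ with a constant operator $\mathbf H$. In the norm $(\|X\|^2+s^2\|Y\|^2)^{1/2}$,
$$\|\mathbf H\|\le\|\mathbf A\|+\max\{\|B\|^2/s,\ s\|W\|\},$$
which is at most $L$ for a suitable $s>0$. By (4), Lemma 6.3 applies to $m_k=\|Z[k]\|$ with $a_k=L\alpha_k$ and large $k_0$. Since $\gamma(L\alpha_k)=\frac{hL}{4k}(1+O(k^{-2}))$, multiplication over $k$ gives the claim.

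Let $d<\infty$. By (4), (15), and (22), for all $k\ge1$,
$$\begin{aligned}\|X[k]\|&\le\tfrac Ck\textstyle\sum_\pm\big(\|X[k\pm1]\|+|w[k\pm1]|\big),\\\|Y[k]\|&\le\tfrac Ck\textstyle\sum_\pm\big(\|Y[k\pm1]\|+\|X[k\pm1]\|\big),\\|w[k]|&\le\eta\beta_k\textstyle\sum_\pm|w[k\pm1]|+\|B\|\,\|Y[k]\|.\end{aligned}$$
The last line is trivial for $k\ge N$. For $0<\epsilon<1$, put
$$m_k=\max\{|w[k]|,\ \epsilon k\|X[k]\|,\ \epsilon^2k^2\|Y[k]\|\}.$$
This sequence is uniformly bounded, by (16), (22), the first inequality, and two applications of the second.

For $k\ge2$, the last two entries of the maximum are at most $C(\epsilon+1/k)(m_{k-1}+m_{k+1})$, with $C$ independent of $\epsilon$. Fix $\epsilon$ and $k_0$ so that $C(\epsilon+1/k_0)\le\eta/2$. Since $\beta_k\ge1/2$,
$$m_k\le\eta\beta_k(m_{k-1}+m_{k+1})+\|B\|m_k/(\epsilon k)^2\qquad(k\ge k_0).$$
After enlarging $k_0$, Lemma 6.3 applies with $a_k=\eta\beta_k/(1-\|B\|/(\epsilon k)^2)=\eta/2+O(k^{-2})$. Finally, $\gamma(a_k)=\varrho(1+O(k^{-2}))$. ∎

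*Proof of Thm. 3.1(a) and of the rates in Thm. 3.3.* Lemmas 6.2 and 6.4 give $\|S_N-S\|=O((hL/4)^{2N}/(N!)^2)$ if $d=\infty$, and $\|S_N-S\|=O(\varrho^{2N})$ otherwise. By (19), $\|E_N\|$ obeys the same bounds. Here we use that $Q_2U=0$ if $d=\infty$. ∎

*Proof of Thm. 3.1(b).* By Lemma 6.4, the first two terms of (23) are $O(\varrho^{2N}/N^2)$. Also, $w\to w^\infty$ in $L_2$. Indeed,
$$(1-\eta)\|w-w^\infty\|^2\le J(U,r)-r^\top Sr,$$
and the right side tends to zero by (21) and $S_N\to S$.

Fix a component $i$ and put
$$\kappa=\gamma(\eta_i/2)/\varrho\in[0,1],\qquad z_k=(-\varrho)^{-k}w_i[k],\qquad\delta_k=z_k-\kappa z_{k-1}.$$
These sequences are uniformly bounded. By (22), Lemma 6.4, and $\beta_k=\frac12+O(k^{-2})$,
$$w_i[k]+\tfrac{\eta_i}2\big(w_i[k-1]+w_i[k+1]\big)=O(\varrho^k/k^2)\qquad(1\le k<N).$$
Multiplication by $(1+\kappa^2\varrho^2)(-\varrho)^{-k}$ turns this into
$$\delta_k=\kappa\varrho^2\delta_{k+1}+O(k^{-2}). \tag{24}$$

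For $N=\infty$, iteration of (24) gives $\delta_k=O(k^{-2})$. So $z_k^\infty$ has a limit $c_i$, and $c_i=0$ if $\kappa<1$.

For finite $N$ and $\kappa=1$, we have $z_N=0$. Hence $\delta_k=-\varrho^{2(N-k)}z_{N-1}+O(k^{-2})$. Summation over $k_0<k\le N$ yields
$$z_{k_0}=\frac{1-\varrho^{2(N-k_0)}}{1-\varrho^2}\,z_{N-1}+O(1/k_0).$$
Let first $N\to\infty$ and then $k_0\to\infty$. This shows $z_{N-1}\to(1-\varrho^2)c_i$.

Insert these limits into (23), and use $\eta/2=\varrho/(1+\varrho^2)$:
$$\lim_{N\to\infty}\varrho^{-2N}r^\top(S_N-S)r=\frac{1-\varrho^2}{1+\varrho^2}\lim_{k\to\infty}\varrho^{-2k}|w^\infty[k]|^2=:r^\top\Gamma r. \tag{25}$$
First-order perturbation of the smallest eigenvalue gives (b), with
$$c=\min\{r^\top\Gamma r:\ |r|=1,\ Sr=k_1^{\rm opt}r\}.\qquad∎$$

### C. The Case $d=0$

Let $W\succ0$ and $\Lambda_N=\sum_{k=1}^N1/k$. We use two facts about polynomials.

First, let $f_*=(1-\ell_N(\tau)/\ell_N(0))/\tau\in\mathbb P_{N-1}$. Then $0\le f_*\le2/\tau$, and $\int_0^hf_*=2\Lambda_N$ is a classical Legendre integral. By orthogonality, $\int_0^h\tau f_*f=\int_0^hf$ for $f\in\mathbb P_{N-1}$. The Cauchy-Schwarz inequality gives
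$$\Big(\int_0^hf\Big)^2\le2\Lambda_N\int_0^h\tau f^2\qquad(f\in\mathbb P_{N-1}). \tag{26}$$

Second, let $\psi_N=\sum_{k<N}(\ell_k(0)-(-1)^N\ell_k(h))\ell_k$. For $f\in\mathbb P_N$,
$$f(0)-(-1)^Nf(h)=(\psi_N,\Pi f),\qquad\|\psi_N\|^2=2N(N+1)/h. \tag{27}$$
Each Legendre coefficient of $\psi_N/\|\psi_N\|$ tends to zero, so this sequence tends weakly to zero.

**Lemma 6.5.** Let $J_N(U,r)=\epsilon^2$. Then $|X_0(h)|\le C\epsilon$, and there is $v\in\ker Q_1$ with
$$|r+A_1v|\le C\epsilon,\qquad v^\top Q_2v\le2\Lambda_N\epsilon^2.$$

*Proof.* We have $\|\Pi X\|\le C\epsilon$, and hence $\|X_1'\|\le C\epsilon$ by (15). So $X_0(h)=X_1(0)=O(\epsilon)$.

Expand $\int_0^hU$ in the basis $v_i$, and let $v$ be the part with $q_{1i}=0$. The remaining part is $O(\epsilon)$, and (26) bounds $v^\top Q_2v$. Integration of $X_0'=A_0\Pi X_0+A_1U$ gives the estimate for $r+A_1v$. ∎

For upper bounds we use trial data. Let $\varphi\in\mathbb P_N$ be scalar, with $\varphi(0)=1$ and $\varphi(h)=0$. Take $r=A_1v$ and $U=v\varphi'$. The free output $f=O\Pi\varphi$ satisfies $f(0)=1$ and $\dot f=O\varphi'$. By (13),
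$$x=rf+e,\qquad e=G(A_0+A_1\Theta)rf,\qquad\|f\|=\|\Pi\varphi\|. \tag{28}$$

*Proof of Thm. 3.1(c).* Since $A_1\mathcal N=\{0\}$, we have $|A_1v|^2\le Cv^\top Q_2v$ on $\ker Q_1$. So $\mu$ is positive and, working modulo $\mathcal N$, attained.

In (28), choose a minimizing $v$ and $\varphi(\tau)=\frac1{2\Lambda_N}\int_\tau^hf_*$. Then $0\le\varphi\le\ln(h/\tau)/\Lambda_N$, so $\|x\|\le C/\Lambda_N$. Also $\|U\|_R^2=\mu/(2\Lambda_N)$. Thus
$$k_1^{[N]}\le\mu/(2\Lambda_N)+C/\Lambda_N^2.$$
Conversely, apply Lemma 6.5 to a minimizer with $|r|=1$ and $\epsilon^2=k_1^{[N]}\to0$. For large $N$, it gives $2\Lambda_Nk_1^{[N]}\ge\mu(1-C\epsilon)^2$. ∎

*Proof of Thm. 3.1(d).* In (28), choose $v\in\mathcal N$ such that $r=A_1v$ attains $\omega$. Determine $\varphi$ by $\Pi\varphi=\psi_N/\|\psi_N\|^2$ and $\varphi(h)=0$. Then $\varphi(0)=1$ by (27), and $\|U\|_R=0$.

The signal $(A_0+A_1\Theta)^*G^*e$ has $H^1$ norm at most $C\|e\|$. So its lift $Z$ satisfies $\|Z_0\|_{H^1}\le C\|e\|$, and
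$$\|e\|^2=(r\Pi\varphi,Z_0).$$
Since $\psi_N/\|\psi_N\|$ tends weakly to zero and $H^1(0,h)$ embeds compactly in $L_2$, it follows that $\|e\|=o(\|f\|)$. Therefore
$$k_1^{[N]}\le(\omega+o(1))/\|\psi_N\|^2.$$

Conversely, take a minimizer with $|r|=1$. Now $\epsilon=O(1/N)$ in Lemma 6.5. Thus $X_0(h)\to0$ and $v^\top(Q_1+Q_2)v\to0$, so the distance from $r$ to $A_1\mathcal N$ tends to zero. By (27),
$$\|\psi_N\|^2k_1^{[N]}\ge\|\psi_N\|^2\|\Pi X_0\|_W^2\ge\big|W^{1/2}\big(r-(-1)^NX_0(h)\big)\big|^2\ge\omega-o(1).\qquad∎$$

*Completion of the proof of Thm. 3.1.* Let $W\succ0$. If $d>0$, the minimizers are bounded by (22). The infimum in (8) is attained, and it is positive for $r\ne0$ because $x(0)=r$. So $k_1^{\rm opt}>0$.

If $d=0$, then $k_1^{\rm opt}=0$ by Lemma 6.1 and cases (c), (d). Bounded minimizers would give $\|X_0\|_{H^1}\le C$ and $\|X_0\|\to0$. This is incompatible with $|X_0(0)|=1$.

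Finally, let $W$ be singular. For $d>0$, Sec. VI-B still gives $S_N\to S$. For $d=0$, replacing $Q_0$ by $Q_0+I$ leaves $d$ unchanged and does not decrease $J$ or $J_N$. Hence $k_1^{\rm opt}=0$ and $k_1^{[N]}\to0$. ∎

### D. Exactness of the Geometric Rate

*Proof of Thm. 3.2.* We only consider $N=\infty$ and omit the superscript. In both situations, $R(\tau)=(\tau+d)Q_2$ and
$$U(\tau)=-Q_2^{-1}A_1^\top Y_0(\tau)/(\tau+d). \tag{29}$$
So (15) is a linear ODE in $\mathcal H^2$, and its solution continues analytically to $\tau>-d$.

Suppose $c=0$. By (25), $U[k]=o(\varrho^k)$ for some unit eigenvector $r$ belonging to $k_1^{\rm opt}$. The Legendre series then converges inside the ellipse through $-d$ with foci $0$ and $h$, where it represents the continuation.

The Laplace-Heine formula [16, Thm. 8.21.1] gives $|\ell_k(\tau)|\le C\lambda(\tau)^k$ uniformly on $[-d,-d/2]$, with $\lambda=|\vartheta|+\sqrt{\vartheta^2-1}$. Since $\lambda(-d)=1/\varrho$ and $\lambda'(-d)<0$, summation gives $U(\tau)=o(1/(\tau+d))$. By (29),
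$$A_1^\top Y_0(\tau)\to0\qquad(\tau\downarrow-d). \tag{30}$$
We exclude (30) in both situations.

(i) Write $A_0=a$, $A_1=b$, and $p=Y_0$, and take $r=1$. Then $p(0)=k_1^{\rm opt}>0$, and stability implies $a+b<0$. By Lemma A.1,
$$p''=\big(a^2+b^2(W/R-1)\big)p,\qquad p'(h)=ap(h)+bp(0).$$
The coefficient of $p$ is at least $a^2$ on $(-d,h]$.

Assume $p'(0)\ge0$. Then $p\ge p(0)$ and $p'\ge0$ on $[0,h]$. If $a\le0$, we get $p'(h)\le(a+b)p(0)<0$, a contradiction. If $a>0$, the function $e^{a\tau}(p'-ap)$ is nondecreasing. Hence $bp(0)=p'(h)-ap(h)\ge-ap(0)$, again a contradiction.

So $p'(0)<0$. By convexity, $p\ge p(0)$ on $(-d,0]$, which contradicts (30).

(ii) Constants are now independent of $d\le1$. From $W\succeq hQ_2$ and $J(U,r)\le J(0,r)\le C$, we get $\|X\|\le C$ and $\|Y\|_{H^1}\le C$. The components $X_j$, $j\ge1$, are jointly bounded in $H^1$ by (15). Thus $\|X(0)\|+\|Y(0)\|\le C$.

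For $-d<\tau\le0$, let $m=\max_{[\tau,0]}\|Y\|$. Variation of constants in (15), with (29), gives for $s\in[\tau,0]$
$$\|X(s)\|\le C\Big(1+m\ln\frac d{s+d}\Big),\qquad\|Y(s)-Y(0)\|\le Cd(1+m).$$
For small $d$, this implies $m\le C$ and $\|Y(\tau)-Y(0)\|\le Cd$. By (30), $|A_1^\top Y_0(0)|\le Cd$.

On $[0,h]$, the $H^1$ bound now gives $|A_1^\top Y_0(\tau)|\le C(d+\sqrt\tau)$. Hence $|U(\tau)|\le C(1+\tau^{-1/2})$ and $|X_0(\tau)-r|\le C\sqrt\tau$. It follows that $k_1^{\rm opt}\ge\|X_0\|_W^2\ge1/C$.

However, $k_1^{\rm opt}\to0$ as $d\downarrow0$. Indeed, for fixed $(u,r)$ the cost is continuous in $d$, and at $d=0$ its infimum over $u$ and $|r|=1$ is zero by Thm. 3.1. So (30) is impossible for small $d$. ∎

## VII. Conclusion

For exponentially stable systems with one delay, the Legendre-tau coefficient converges to the tight one for all semidefinite weights. For $W\succ0$, the boundedness hypothesis of [1] holds exactly when the tight coefficient is positive, and the pencil $Q_1+\tau Q_2$, together with $\ker A_1$, selects the convergence regime. For $Q_1\succ0$, the corrected coefficient may be used in (3) at any resolution with a Hurwitz system matrix. Chebyshev collocation, several delays, and a full description of the data with $c=0$ are not treated here.

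## Appendix: The Scalar Equation

Let $n=1$, $A_0=a$, and $A_1=b$. Let $N=\infty$, or let $A_\chi$ be Hurwitz.

**Lemma A.1.** The function $Z=-(aY_0+bY_1+WX_0)$ satisfies
$$\begin{aligned}Y_0'&=\Pi Z,&Z(0)&=-aY_0(0)-bY_0(h)-Wr,\\Z'&=(a^2-b^2)\Pi Y_0-WbU,&Z(h)&=aY_0(h)+bY_0(0).\end{aligned}$$

*Proof.* The first line is contained in (15). For the second, put $\mathcal L=-\frac d{dt}-a-b\Theta^*$ and
$$f=(2a\Theta^*+b\Theta^{*2}+b)y+W\Theta^*x\in H^1.$$
We have $\mathcal Ly=Wx$. By (13), $\Theta^*\dot x=a\Theta^*x+bx$. Together these give $\mathcal Lf=0$.

For every $v\in L_2$, integration by parts yields $(f,v)=(\mathcal Lf,Gv)=0$. So $f=0$, and its lift shows
$$2aY_1+bY_2+bY_0+WX_1=0.$$
With (15), this gives $Y_1'=\Pi(aY_1+bY_0)$, and the formula for $Z'$ follows by substitution. Evaluating the same identity at $\tau=0$ gives
$$Z(h)=-(aY_1+bY_2+WX_1)(0)=aY_0(h)+bY_0(0).\qquad∎$$

*Proof of Prop. 4.1.* Take $r=1$ and $p=Y_0$. By (17), $U=-b\Pi p/Q_1$. Thus $Z'=\nu^2\Pi p$, and $Z_\pm=Z\pm\nu p$ satisfies $Z_\pm'=\pm\nu\Pi Z_\pm$.

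The function $e^{\nu t}Z_+(\tau)$ solves the transport system, so $Z_+(0)=\Theta_N(\nu)Z_+(h)$. Reflection of $\tau$ gives $Z_-(h)=\Theta_N(\nu)Z_-(0)$. Equivalently,
$$Z(h)-Z(0)=\nu t_N\,(p(h)+p(0)),\qquad Z(h)+Z(0)=(\nu/t_N)\,(p(h)-p(0)).$$
The boundary conditions of Lemma A.1 become
$$(\nu t_N-a-b)(p(0)+p(h))=W,\qquad(\nu/t_N-a+b)(p(0)-p(h))=W.$$
Since $W>0$, both factors are nonzero. By (17), $S_N=p(0)$, which is (12). ∎
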